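# A convolution theorem for the posteriors of conditionally identically distributed sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** A conditionally identically distributed (c.i.d.) sequence has a prior and a posterior, but no likelihood connects them. We show that the posterior is constrained instead by the quality of the predictions. Suppose that the data are exchangeable and that the c.i.d. posterior, standardized about an asymptotically linear estimator, has a weak limit $\Gamma$. If the expected cumulative log loss exceeds that of Bayes by at most $(r+o(1))\log n$, then $\Gamma$ is the law of $a+\sqrt U\,Y+\sqrt{1-U}\,Z$. Here $Z$ is standard normal, $U$ is Beta$(c,1)$, $Y$ is arbitrary, the three are independent, and $c+|a|^2/8\le r$. The bound is attained for every symmetric $\Gamma$ in regular continuous parametric models, and for every $\Gamma$ in the normal location model, by c.i.d. laws whose priors are not confined to the model. We also prove a Bernstein–von Mises theorem for general c.i.d. laws. The c.i.d. and Bayes posteriors merge weakly at scale $n^{-1/2}$ if both contract at that rate and the one-step excess loss is $o(1/n)$. If both contract at some polynomial rate, an excess loss of $o(1/(n\log n))$ suffices. Both thresholds are sharp.

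**Keywords and phrases:** Bernstein–von Mises theorem, calibration, martingale posterior, predictive regret.

## 1. Introduction

Conditional identity in distribution, [5], is the coherence condition behind much of predictive Bayesian inference, see [10]. It asks that all future observations have the same conditional distribution given the past. Bissiri and Walker [6] propose it as a replacement for exchangeability. They show that a c.i.d. sequence still has a prior and a posterior for a parameter, defined through the limit of the maximum likelihood estimator, and they construct such sequences from copulas and from normal recursions.

This leaves the question of whether the posterior has the right size and shape. In [6] it is examined by simulation, comparing a posterior variance with $1/n$. Existing theory mostly proceeds by algorithm. There are predictive central limit theorems for Newton's recursion, [12], and a Bernstein–von Mises theorem for score-driven recursions, [11]. Concentration and calibration of predictive resampling are studied in [13] and [22]. The examples in [9] show that asymptotic exchangeability alone says little about inference.

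Our aim is a theory which covers all c.i.d. laws at once. The quantity we use is the regret, namely the cumulative log loss of the predictions in excess of that of Bayes. If the expected regret is bounded, the two posteriors merge by the theorem of Blackwell and Dubins [7]. We know of no general result beyond that case. In a smooth $d$-dimensional model Bayes itself loses $(d/2)\log n$ against the true distribution, [8], [19], so the scale of interest is $\log n$.

We show that each limiting shape $\Gamma$ of the standardized posterior has an explicit cost $\kappa(\Gamma)$, and that a c.i.d. law with this shape has regret at least $(\kappa(\Gamma)-o(1))\log n$. The cost is zero only for the standard normal shape. The bound is attained for symmetric shapes in regular continuous models, and for all shapes in the normal location model. For example,

$$\kappa\big(N(0,V)\big)=\begin{cases}\tfrac12\operatorname{tr}(I-V^{-1})&\text{if }V\ge I,\\ +\infty&\text{otherwise.}\end{cases}$$

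So a centred normal posterior which is too wide costs less than $(d/2)\log n$. One which is too narrow in any direction, however slightly, costs more than every multiple of $\log n$.

The form of the result recalls Hájek's convolution theorem for estimators, [14]. Several ingredients are borrowed. We use test martingales, [20], and the Ornstein–Uhlenbeck generator of Stein's method, [3]. Testing beliefs through their martingale property appears in [2]. Our extremal laws rely on an event which is anticipated but never occurs, as in the peso problem, [15]; see [17] for a related way of rationalizing beliefs. The opposite implication to ours, from an accurate posterior to small regret, is studied in [18].

Section 2 gives the definitions and Section 3 the main results. Section 4 works out normal shapes and normal models. The longer proofs are in Section 5.

## 2. Preliminaries

Observations take values in $\mathbb X=\mathbb R^p$, and $\mathscr P$ is the set of probability measures on $\mathbb X$. We write $\|F-G\|=\sup_B|F(B)-G(B)|$ and $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$. The integral of $f$ with respect to a measure $\Gamma$ is $\Gamma f$.

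A law $\mathbb P$ on $\mathbb X^\infty$ is c.i.d. when its predictive distributions form a measure-valued martingale. By [5], the empirical measures then converge weakly a.s. to a random measure $\mu$, and

$$\mathbb P(X_{n+1}\in\cdot\mid X_{1:n})=\mathbb E_{\mathbb P}(\mu\mid X_{1:n}),\qquad n\ge0.\tag{1}$$

Conversely, if (1) holds for some random measure, then $\mathbb P$ is c.i.d. The *posterior* $\Pi_n$ is a fixed version of the conditional distribution of $\mu$ given $X_{1:n}$. A *parameter* is a measurable map $\vartheta:\mathscr P\to\mathbb R^d$. In [6] it is the maximizer of the expected log likelihood.

The data come from an exchangeable law $\mathbb Q$: a distribution $F$ is drawn from a prior $\Lambda$, and the observations are then i.i.d. from $F$. A point mass $\Lambda$ is allowed. The predictions of $\mathbb Q$ are the Bayes predictions, and $\Pi_n^{\mathbb Q}$ denotes the Bayes posterior.

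Let $p_n$ and $q_n$ be the densities of $X_{1:n}$ under $\mathbb P$ and $\mathbb Q$ with respect to a common measure. The regret, the expected regret and the one-step excess loss are

$$L_n=\log\frac{q_n(X_{1:n})}{p_n(X_{1:n})},\qquad R_n=\mathbb E_{\mathbb Q}L_n,\qquad e_n=R_{n+1}-R_n.$$

When these are finite, $e_n\ge0$ is the expected Kullback–Leibler divergence between the two predictive distributions.

**Definition 2.1.** An estimator $\hat\theta_n$ is *asymptotically linear* under $\mathbb Q$ if, for $\Lambda$-almost every $F$,

$$\hat\theta_n=\theta_F+\frac1n\sum_{i=1}^n\xi_F(X_i)+o_P(n^{-1/2})\quad\text{under }F^\infty.$$

Here $\xi_F$ has mean zero and positive definite covariance $\Sigma_F$, and all these objects are measurable in $F$. Let $\Gamma_n$ be the law of $\sqrt n\,\Sigma_F^{-1/2}(\vartheta-\hat\theta_n)$ under $\Pi_n$. The posterior has *shape* $\Gamma$ if $\Gamma_n\to\Gamma$ weakly in $\mathbb Q$-probability.

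Credible sets have the correct limiting coverage when the shape is $N(0,I)$. The next definition is needed only for showing that our bounds are attained.

**Definition 2.2.** A *regular continuous model* consists of distributions $F_\theta$ with jointly measurable Lebesgue densities, indexed by an open set $\Theta\subset\mathbb R^d$, together with a prior $\Lambda$ on $\Theta$, an estimator $\hat\theta_n$ and a parameter $\vartheta$. We require the following.

1. The map $\theta\mapsto F_\theta$ is locally Lipschitz for $H$.
2. At each $F_\theta$, the estimator is asymptotically linear with centre $\theta$. The covariance $\Sigma_\theta$ is continuous in $\theta$.
3. The Bayes posterior has shape $N(0,I)$.
4. There is $\gamma>1/2$ such that, for each compact $\Theta_0\subset\Theta$, there are $C,\delta>0$ with
$$|\vartheta(\nu)-\theta|\le C\|\nu-F_\theta\|^\gamma$$
whenever $\theta\in\Theta_0$, $\nu\le2F_\theta$ and $\|\nu-F_\theta\|\le\delta$.

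Conditions 1–3 are classical, see [21]. By Hölder's inequality, condition 4 holds with $\gamma=2/3$ for a mean $\vartheta(\nu)=\int\psi\,d\nu$, provided $F_\theta\psi=\theta$ and $F_\theta|\psi|^3$ is locally bounded. This covers the maximum likelihood functional of an exponential family in its mean parametrization.

The *normal location model* is the case $F_\theta=N(\theta,I)$, with prior $N(0,I)$, $\hat\theta_n=\bar X_n$ and $\vartheta$ the mean.

## 3. Main results

**Definition 3.1.** For $a\in\mathbb R^d$ and $c\ge0$, let $\mathcal K(a,c)$ be the set of laws of

$$a+\sqrt U\,Y+\sqrt{1-U}\,Z.\tag{2}$$

Here $U,Y,Z$ are independent, $Z\sim N(0,I)$, $U\sim\mathrm{Beta}(c,1)$ and $Y$ is any random vector. If $c=0$ we take $U=0$. The *cost* of a law $\Gamma$ on $\mathbb R^d$ is

$$\kappa(\Gamma)=\inf\{c+|a|^2/8:\ \Gamma\in\mathcal K(a,c)\},\qquad\inf\emptyset=+\infty.$$

The cost has a dual description. Let $\mathcal G$ be the set of strictly positive smooth functions on $\mathbb R^d$ which are constant outside a compact set. Put

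$$\mathcal A_af=\tfrac12\Delta f+\tfrac12(a-z)\cdot\nabla f,\qquad J_\Gamma(f)=\frac{\Gamma(\mathcal A_0f)}{\Gamma f}-\frac12\left|\frac{\Gamma(\nabla f)}{\Gamma f}\right|^2.$$

**Proposition 1.** *Let $\Gamma$ be a probability measure on $\mathbb R^d$.*

1. *$\Gamma\in\mathcal K(a,c)$ if and only if $\Gamma(\mathcal A_af)\le c\,\Gamma f$ for all $f\in\mathcal G$.*
2. *$\kappa(\Gamma)=\sup_{f\in\mathcal G}J_\Gamma(f)$. If this is finite, the infimum defining $\kappa(\Gamma)$ is attained.*
3. *If $\Gamma$ is symmetric about the origin and has finite cost, the infimum is attained with $a=0$.*

In particular, $\kappa(\Gamma)=0$ only for $\Gamma=N(0,I)$.

**Theorem 3.2.** *Let $\mathbb P$ be c.i.d., and fix a parameter and an estimator. There is a positive $\mathbb P$-martingale $M_n$, with $M_0=1$, which has the following property. Let $\mathbb Q$ be any exchangeable law under which the estimator is asymptotically linear and the posterior has shape $\Gamma$. Then, for every $r<\kappa(\Gamma)$,*

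$$\mathbb Q(M_n\ge n^r)\to1,\qquad\mathbb Q(L_n\ge r\log n)\to1.$$

*Consequently,*

$$\liminf_{n\to\infty}\frac{R_n}{\log n}\ge\kappa(\Gamma).\tag{3}$$

No parametric model is assumed. The martingale does not depend on $\mathbb Q$. Hence the single forecaster with densities $M_np_n$ improves on $\mathbb P$ at every distribution where the posterior has a shape other than $N(0,I)$.

The proof uses only that the posteriors are conditional distributions under the law whose predictions are scored. It therefore applies also to laws which are only approximately c.i.d., such as those of [4]. It does not apply to schemes which restart the sequence from a new estimate at each sample size, since these do not come from one law.

**Theorem 3.3.** *The bound (3) is attained in the following cases.*

1. *In a regular continuous model, for every $\Gamma\in\mathcal K(0,c)$ there is a c.i.d. law with shape $\Gamma$ and $R_n=(c+o(1))\log n$. Thus (3) is attained for every symmetric shape of finite cost.*
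2. *In the normal location model, for every $\Gamma\in\mathcal K(a,c)$ there is a c.i.d. law with shape $\Gamma$ and $R_n=(c+|a|^2/8+o(1))\log n$. Thus (3) is attained for every shape of finite cost.*
3. *In a regular continuous model, for every law $\Gamma$ and every $\omega_n\to\infty$ there is a c.i.d. law with shape $\Gamma$ and $R_n=o(\omega_n\log n)$. Thus (3) cannot be improved when the cost is infinite.*

As with the copula constructions of [6], the priors of these laws are not confined to the model. We do not claim that (3) is attained under that restriction.

The representation (2) gives a sharp limit on overconfidence.

**Corollary 3.1.** *In the setting of Theorem 3.2, suppose that $\liminf R_n/\log n\le r<\infty$. Let $U\sim\mathrm{Beta}(r,1)$ be independent of $Z\sim N(0,I)$. For every symmetric convex set $B$ and every $x\in\mathbb R^d$,*

$$\Gamma(x+B)\le\Pr\big(\sqrt{1-U}\,Z\in B\big).$$

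*Moreover, every unit linear functional has variance at least $1/(1+r)$ under $\Gamma$. Both bounds are attained in every regular continuous model.*

*Proof.* By (3) and Proposition 1, $\Gamma\in\mathcal K(a,c)$ with $c\le r$. Condition on $U$ and $Y$ in (2). Anderson's inequality [1] gives the first bound with $c$ in place of $r$, and Beta$(c,1)$ increases stochastically with $c$. The conditional variance is $1-U$, which has mean $1/(1+c)$. For equality take $a=0$, $Y=0$ and $c=r$ in Theorem 3.3. □

We next drop the assumption that a shape exists. Let $W_n$ be the Kantorovich distance between laws of $\vartheta$ for the metric $1\wedge\sqrt n\,|s-t|$, and put

$$D_n=\mathbb E_{\mathbb Q}W_n(\Pi_n,\Pi_n^{\mathbb Q}).$$

If the Bayes posterior has shape $N(0,I)$ and $D_n\to0$, then so does the c.i.d. posterior. We say that $\Pi_n$ *contracts at rate* $r_n$ if

$$\lim_{C\to\infty}\limsup_n\mathbb E_{\mathbb Q}\Pi_n(|\vartheta-\hat\theta_n|>Cr_n)=0.$$

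**Theorem 3.4.** *Let $\mathbb P$ be c.i.d. and $\mathbb Q$ exchangeable, with $R_n<\infty$ for all $n$.*

1. *Suppose that both posteriors contract at rate $n^{-1/2}$. If $e_n=o(1/n)$, then $D_n\to0$. If only $R_n=o(\log n)$, then $\sum_{n\le N}D_n/n=o(\log N)$.*
2. *Suppose that both posteriors contract at rate $n^{-\alpha}$ for some $\alpha>0$. If $e_n=o(1/(n\log n))$, then $D_n\to0$.*
3. *In every regular continuous model and for every $\varepsilon\in(0,1)$, there is a c.i.d. law with contraction rate $n^{-1/2}$, $e_n\le(\varepsilon+o(1))/n$ and $\liminf D_n>0$. There is another with contraction rate $n^{-2/5}$, $e_n\sim\varepsilon/(n\log n)$ and $\liminf D_n>0$.*

*Proof of parts 1 and 2.* Let $m>n$, and let $f$ be a function of $\vartheta$ which is 1-Lipschitz for the metric defining $W_n$. Each posterior is a martingale under its own law, and $\mathbb Q\ll\mathbb P$ on $X_{1:m}$. Hence, $\mathbb Q$-a.s.,

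$$\Pi_nf-\Pi_n^{\mathbb Q}f=(\mathbb E_{\mathbb P}-\mathbb E_{\mathbb Q})(\Pi_mf\mid X_{1:n})+\mathbb E_{\mathbb Q}(\Pi_mf-\Pi_m^{\mathbb Q}f\mid X_{1:n}).$$

The oscillation of $f$ is at most one. So the first term is at most the total variation distance between the two conditional laws of $X_{n+1:m}$. Take the supremum over a countable dense family of such $f$, and then expectations. Pinsker's inequality and the chain rule give

$$D_n\le\sqrt{\frac{R_m-R_n}2}+\eta_{n,m},\qquad\eta_{n,m}=\mathbb E_{\mathbb Q}\int\big(1\wedge\sqrt n\,|\vartheta-\hat\theta_m|\big)\,d(\Pi_m+\Pi_m^{\mathbb Q}).\tag{4}$$

For part 1 take $m=Tn$, with $T$ an integer. Contraction gives $\lim_{T\to\infty}\limsup_n\eta_{n,Tn}=0$. If $e_n=o(1/n)$, then $R_{Tn}-R_n\to0$, which proves the first claim. The second follows from the Cauchy–Schwarz inequality and

$$\sum_{n\le N}\frac{R_{Tn}-R_n}n\le(1+\log T)R_{TN}=o(\log N).$$

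For part 2 take $m=n^T$, with an integer $T>1/(2\alpha)$. Both terms in (4) tend to zero. □

Part 3 is proved in Section 5.3.

## 4. Illustrations: Costs of familiar posteriors

### 4.1. Normal shapes

Let $\varphi$ be the density of $N(m,V)$, with $V$ positive definite. Integrating by parts, the condition in part 1 of Proposition 1 becomes

$$\tfrac12\Delta\varphi+\tfrac d2\varphi+\tfrac12(z-a)\cdot\nabla\varphi\le c\varphi.$$

With $w=V^{-1}(z-m)$, this says

$$\tfrac12\operatorname{tr}(I-V^{-1})-\tfrac12w^\top(V-I)w-\tfrac12(m-a)\cdot w\le c\qquad\text{for all }w.$$

The left side is bounded above exactly when $V\ge I$ and $m-a=(V-I)u$ for some $u$. Its supremum is then $\tfrac12\operatorname{tr}(I-V^{-1})+\tfrac18u^\top(V-I)u$. Adding $|a|^2/8$ and minimizing, which gives $u=V^{-1}m$, we obtain

$$\kappa\big(N(m,V)\big)=\begin{cases}\tfrac12\operatorname{tr}(I-V^{-1})+\tfrac18m^\top V^{-1}m&\text{if }V\ge I,\\+\infty&\text{otherwise.}\end{cases}\tag{5}$$

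In a smooth well-specified model, raising the likelihood to a power $\alpha$ produces the shape $N(0,I/\alpha)$, see [16]. A c.i.d. law which reproduces this shape has cost $d(1-\alpha)/2$ if $\alpha\le1$, and infinite cost if $\alpha>1$.

The mean-field approximation has limiting covariance $(\operatorname{diag}\mathcal I)^{-1}$, where $\mathcal I$ is the Fisher information, see [23]. The condition $V\ge I$ then reads $\mathcal I-\operatorname{diag}\mathcal I\ge0$. This matrix has trace zero, so the cost is infinite unless $\mathcal I$ is diagonal.

### 4.2. Normal models

When the prior is confined to the normal location model, no assumption on the posterior is needed.

**Corollary 4.1.** *In the normal location model, let $\mathbb P$ be any c.i.d. law for which $\mu$ is almost surely of the form $N(\theta,I)$. If all $R_n$ are finite and $e_n=o(1/(n\log n))$, then its posterior has shape $N(0,I)$.*

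*Proof.* Let $P_n$ be the predictive distribution of $\mathbb P$, and let $m_n=n\bar X_n/(n+1)$. Put $\delta_n=\|P_n-N(m_n,I)\|$. Pinsker's inequality gives $\mathbb E_{\mathbb Q}\delta_n=O(n^{-1/2})$. By (1),

$$\int\cos\{t\cdot(x-m_n)\}\,P_n(dx)=e^{-|t|^2/2}\int\cos\{t\cdot(\vartheta-m_n)\}\,d\Pi_n.$$

Hence $\int[1-\cos\{t\cdot(\vartheta-m_n)\}]\,d\Pi_n\le2e^{1/2}\delta_n$ for $|t|\le1$. Averaging over the unit ball gives $\int(1\wedge|\vartheta-m_n|^2)\,d\Pi_n\le C\delta_n$. So the posterior contracts at rate $n^{-1/4}$, and part 2 of Theorem 3.4 applies. □

## 5. Proofs

### 5.1. Proof of Proposition 1

The operator $\mathcal A_a$ generates the Ornstein–Uhlenbeck semigroup

$$T_tf(z)=\mathbb Ef\big(a+e^{-t/2}(z-a)+\sqrt{1-e^{-t}}\,Z\big).$$

If $\tau$ is exponential with rate $c>0$, then $e^{-\tau}\sim\mathrm{Beta}(c,1)$. Thus $\mathcal K(a,c)$ consists of the laws $\int_0^\infty ce^{-ct}\rho T_t\,dt$, with $\rho$ a probability measure. The only member of $\mathcal K(a,0)$ is the invariant law $N(a,I)$.

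*Part 1.* If $\Gamma\in\mathcal K(a,c)$, then $\Gamma T_t\le e^{ct}\Gamma$. For $f\in\mathcal G$ the function $\mathcal A_af$ is bounded and continuous, so differentiating at $t=0$ gives $\Gamma(\mathcal A_af)\le c\,\Gamma f$.

Conversely, assume this inequality. By adding small constants, it extends to nonnegative $f\in C_c^\infty$. Hence there is a Radon measure $\sigma$ with

$$\sigma f=c\,\Gamma f-\Gamma(\mathcal A_af),\qquad f\in C_c^\infty.\tag{6}$$

Let $\chi\in C_c^\infty$ be radially nonincreasing and equal to one on the unit ball, and put $\chi_R=\chi(\cdot/R)$. For $R\ge1$ we have $|\mathcal A_a\chi_R|\le C\,1_{\{|z|\ge R\}}$. So (6) shows that $\sigma$ has total mass $c$.

Multiplying by $\chi_R$ extends (6) to Schwartz functions, and in particular to $T_tf$ for $f\in C_c^\infty$. Therefore

$$\frac d{dt}\big\{e^{-ct}\,\Gamma(T_tf)\big\}=-e^{-ct}\sigma(T_tf).$$

If $c>0$, integration gives $\Gamma=\int_0^\infty e^{-ct}\sigma T_t\,dt$. If $c=0$, then $\Gamma=\Gamma T_t$, and this converges to $N(a,I)$. In both cases $\Gamma\in\mathcal K(a,c)$.

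*Part 2.* Let $r=\sup_{\mathcal G}J_\Gamma$, and consider the convex set

$$S=\{(\Gamma(\nabla f),\Gamma(\mathcal A_0f)):f\in\mathcal G,\ \Gamma f=1\}\subset\mathbb R^d\times\mathbb R.$$

It contains the origin. By part 1, $\Gamma\in\mathcal K(2b,c)$ if and only if $s\le c-b\cdot y$ for all $(y,s)\in S$. In that case

$$s-|y|^2/2\le c+|b|^2/2\quad\text{on }S,$$

so $r\le\kappa(\Gamma)$.

Now suppose that $r<\infty$. Then $S$ is disjoint from the open convex set $\{s>r+|y|^2/2\}$. The latter projects onto all of $\mathbb R^d$, so a separating hyperplane cannot be vertical. We obtain $b$ and $c$ such that

$$s\le c-b\cdot y\ \text{ on }S,\qquad c-b\cdot y\le r+|y|^2/2\ \text{ for all }y.$$

The first inequality gives $c\ge0$ and $\Gamma\in\mathcal K(2b,c)$. The second, at $y=-b$, gives $c+|b|^2/2\le r$.

*Part 3.* A symmetric member of $\mathcal K(a,c)$ also belongs to $\mathcal K(-a,c)$. Averaging the two inequalities of part 1 shows that it belongs to $\mathcal K(0,c)$. □

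### 5.2. Proof of Theorem 3.2

*The martingale.* Fix $g\in\mathcal G$ and $h>0$. For $j\ge0$ put

$$n_j=\lceil e^{jh}\rceil,\qquad g_j(\nu)=g\big(\sqrt{n_j}\,(\vartheta(\nu)-\hat\theta_{n_j})\big),$$

and define

$$M_n^{g,h}=\prod_{j:\,n_j\le n}\frac{\Pi_{n\wedge n_{j+1}}(g_j)}{\Pi_{n_j}(g_j)}.$$

The function $g_j$ is determined by $X_{1:n_j}$, so $\Pi_n(g_j)$ is a $\mathbb P$-martingale for $n\ge n_j$. Hence $M_n^{g,h}$ is a positive $\mathbb P$-martingale starting at one. The logarithms of its factors are bounded by $\log(\sup g/\inf g)$.

Choose a countable $\mathcal G_0\subset\mathcal G$ such that every member of $\mathcal G$ is a $C^2$ limit of members of $\mathcal G_0$ whose gradients are supported in a common ball. Let $M_n$ be a convex combination, with strictly positive weights, of the $M_n^{g,h}$ with $g\in\mathcal G_0$ and $1/h\in\mathbb N$.

*Growth for fixed $g$ and $h$.* Set $f(z)=g(\Sigma_F^{1/2}z)$, which belongs to $\mathcal G$. Also set

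$$V_j=\sqrt{n_j}\,\Sigma_F^{-1/2}(\hat\theta_{n_{j+1}}-\hat\theta_{n_j}),\qquad\Phi_h(v)=\int f(v+e^{-h/2}z)\,\Gamma(dz).$$

Then

$$\Pi_{n_j}(g_j)=\Gamma_{n_j}f,\qquad\Pi_{n_{j+1}}(g_j)=\int f\big(V_j+\sqrt{n_j/n_{j+1}}\,z\big)\,\Gamma_{n_{j+1}}(dz).$$

The integrands are bounded and Lipschitz, uniformly in $V_j$. Since $\Gamma_n\to\Gamma$ in probability,

$$\log\frac{\Pi_{n_{j+1}}(g_j)}{\Pi_{n_j}(g_j)}-\log\frac{\Phi_h(V_j)}{\Gamma f}\to0\quad\text{in }L^1(\mathbb Q).\tag{7}$$

Fix an $F$ at which the estimator is asymptotically linear. By the central limit theorem, the finite-dimensional laws of

$$t\mapsto\sqrt n\,\Sigma_F^{-1/2}(\hat\theta_{\lceil nt\rceil}-\theta_F)$$

converge to those of $B(t)/t$, where $B$ is a Brownian motion. By time inversion, $B(t)/t$ is a Brownian motion at time $1/t$. So, for fixed $m$, the vector $(V_j,\dots,V_{j+m-1})$ converges in law as $j\to\infty$ to $m$ independent copies of $V\sim N(0,(1-e^{-h})I)$.

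The mean of $\log\Phi_h(V_j)$ over a block of $m$ consecutive indices is therefore eventually within $C/\sqrt m$ of $\mathbb E\log\Phi_h(V)$ in $L^1(F^\infty)$. As $m$ is arbitrary, the Cesàro means converge to $\mathbb E\log\Phi_h(V)$. There are $(1+o(1))h^{-1}\log n$ factors in $M_n^{g,h}$. Combining this with (7) and integrating over $F$, we get

$$\frac{\log M_n^{g,h}}{\log n}\to\ell(g,h,F):=\frac1h\,\mathbb E\log\frac{\Phi_h(V)}{\Gamma f}\quad\text{in }\mathbb Q\text{-probability}.\tag{8}$$

*Small $h$.* The derivatives of $\log\Phi_h$ up to order three are bounded uniformly in $h$. Hence

$$\mathbb E\log\Phi_h(V)=\log\Phi_h(0)+\tfrac h2\Delta\log\Phi_0(0)+o(h).$$

Since $z\cdot\nabla f$ is bounded, $\Phi_h(0)=\Gamma f-\frac h2\Gamma(z\cdot\nabla f)+o(h)$. Also

$$\Delta\log\Phi_0(0)=\frac{\Gamma(\Delta f)}{\Gamma f}-\left|\frac{\Gamma(\nabla f)}{\Gamma f}\right|^2.$$

It follows that $\ell(g,h,F)\to J_\Gamma(f)$ as $h\to0$.

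*Conclusion.* The map $g\mapsto f$ is a bijection of $\mathcal G$. By Proposition 1 and the choice of $\mathcal G_0$, for almost every $F$ and every $r<\kappa(\Gamma)$, one of our countably many pairs $(g,h)$ has $\ell(g,h,F)>r$. Finitely many pairs suffice outside a set of arbitrarily small $\Lambda$-measure. So (8) gives $\mathbb Q(M_n\ge n^r)\to1$.

Next,

$$\mathbb E_{\mathbb Q}(M_ne^{-L_n})\le\mathbb E_{\mathbb P}M_n=1.$$

Thus $\mathbb Q(L_n<\log M_n-t)\le e^{-t}$, which gives the statement about $L_n$. The same argument with $M_n$ replaced by one gives $\mathbb E_{\mathbb Q}L_n^-\le1$, and (3) follows. □

### 5.3. Proofs of Theorem 3.3 and of part 3 of Theorem 3.4

The extremal forecaster expects learning to stop at a random time, announced by an observation at a fixed point $o\in\mathbb X$. Under $\mathbb Q$ this observation never arrives.

Let $w_0\ge w_1\ge\cdots$ be numbers in $(0,1)$ with $w_k\to0$ and $\sum w_k=\infty$. Let $F_{\theta,k}$ and $N_{\theta,k}$ be probability kernels with Lebesgue densities, such that

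$$F_{\theta,k+1}=(1-w_{k+1})F_{\theta,k+2}+w_{k+1}N_{\theta,k},\qquad k\ge0.\tag{9}$$

Define an auxiliary law $\widetilde{\mathbb Q}$ as follows.

- Draw $\theta\sim\Lambda$, and then independent $X_k\sim F_{\theta,k}$.
- For each $k$, draw a random probability measure $\mu_k$ from a distribution which depends only on $(\theta,X_{1:k})$ and has mean $N_{\theta,k}$.
- Independently, draw $K_n\ge n$ with $\Pr(K_n\ge k)=\prod_{i=n+1}^k(1-w_i)$.

**Lemma 5.1.** *There is a c.i.d. law $\mathbb P$ with the following two properties on the event that none of $X_1,\dots,X_n$ equals $o$. The law of $X_{1:n}$ is $\prod_{i<n}(1-w_i)$ times its law under $\widetilde{\mathbb Q}$, and*

$$\Pi_n=(1-w_n)\,\widetilde{\mathbb Q}(\mu_{K_n}\in\cdot\mid X_{1:n})+w_n\delta_{\delta_o}.\tag{10}$$

*Proof.* Draw an independent $K\ge0$ with $\Pr(K=k\mid K\ge k)=w_k$. It is finite a.s. Generate $X_{1:K}$ from $\widetilde{\mathbb Q}$ and set $X_{K+1}=o$. Put $\mu=\mu_K$ with probability $(1-w_K)w_{K+1}/w_K$, and $\mu=\delta_o$ otherwise. Let the remaining observations be i.i.d. from $\mu$. Then $\mu$ is the limit of the empirical measures.

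The event in the statement is $\{K\ge n\}$, which gives the first property. Given this event, the probability that $K=k$ and that $\mu_k$ is selected is

$$w_{k+1}\prod_{i=n}^k(1-w_i)=(1-w_n)\Pr(K_n=k).$$

This proves (10).

Iterating (9) gives $\sum_k\Pr(K_n=k)N_{\theta,k}=F_{\theta,n+1}$. So, given $\theta$, $X_{1:n}$ and $K\ge n$, the mean of $\mu$ is $(1-w_n)F_{\theta,n+1}+w_n\delta_o$. This is also the conditional law of $X_{n+1}$. Hence (1) holds on $\{K\ge n\}$. It holds on $\{K<n\}$ by construction, so $\mathbb P$ is c.i.d. □

The next lemma lets us place $\vartheta(\mu_k)$ near a chosen point without changing the mean of $\mu_k$.

**Lemma 5.2.** *Let $N,G,G'\in\mathscr P$ and $0<\epsilon\le1/4$. Suppose that $N\ge(1-\epsilon/2)G$ and $\eta:=2H^2(G,G')/\epsilon\le1/4$. Then there is a random measure with mean $N$ which, with probability at least $1-\epsilon-\eta$, equals a measure $\nu$ satisfying $\nu\le2G'$ and $\|\nu-G'\|\le2\eta$.*

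*Proof.* For $x\ge0$ and $\delta>0$,

$$1-\delta-x^2\le2(1-x)-\delta\le(1-x)^2/\delta.$$

Applying this to the square root of the density ratio shows that $((1-\delta)G'-G)^+$ has mass at most $H^2(G,G')/\delta$. Take $\delta=\epsilon/2$ and use $1-\epsilon\le(1-\epsilon/2)^2$. It follows that

$$\tau=N\wedge(1-\epsilon)G'$$

has mass $t\ge1-\epsilon-\eta\ge1/2$.

Choose $\nu=\tau/t$ with probability $t$, and $(N-\tau)/(1-t)$ otherwise. The mean is $N$, and $\nu\le2G'$. Finally, $\nu$ is the normalization of $\tau/(1-\epsilon)\le G'$, so $\|\nu-G'\|\le\eta/(1-\epsilon)\le2\eta$. □

We now specify $\mu_k$. Draw a displacement $y_k$, given below, and apply Lemma 5.2 with

$$N=N_{\theta,k},\qquad G=F_{\theta,k+1},\qquad G'=F_{\hat\theta_k+y_k},\qquad\epsilon=1/\log(k+3).$$

If $k=0$, if $\hat\theta_k+y_k\notin\Theta$, or if the hypotheses of the lemma fail, put $\mu_k=N_{\theta,k}$. The construction is measurable, since it can be written in terms of densities.

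In each application below, $N\ge(1-\epsilon/2)G$ for large $k$. Also $y_k$, $\hat\theta_k-\theta$ and $H(G,G')$ are $O_P(r_k)$, where $r_k$ is $k^{-1/2}$ or $k^{-2/5}$. Condition 4 of Definition 2.2 then gives

$$\vartheta(\mu_k)=\hat\theta_k+y_k+O_P\big((r_k^2\log k)^\gamma\big)=\hat\theta_k+y_k+o_P(r_k).\tag{11}$$

Since $K_n\ge n$ is independent of everything else, (11) also holds at $k=K_n$.

*Proof of parts 1 and 3 of Theorem 3.3.* Take $F_{\theta,k}=N_{\theta,k}=F_\theta$. Then (9) holds, and the observations have the same law under $\widetilde{\mathbb Q}$ and $\mathbb Q$. By Lemma 5.1 the regret is deterministic:

$$L_n=R_n=-\sum_{i<n}\log(1-w_i).\tag{12}$$

Put $U_n=n/K_n$, and choose the weights as follows.

- For part 1 with $c>0$, take $w_k=c/(k+1+c)$. Then $\Pr(K_n\ge tn)\to t^{-c}$ for $t\ge1$, so $U_n$ converges in law to Beta$(c,1)$. Also $R_n\sim c\log n$.
- For part 1 with $c=0$, take $w_k=1/\{(k+2)\log(k+3)\}$. Then $U_n\to0$ in probability, and $R_n=o(\log n)$.
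- For part 3, take $w_k=c_k/(k+1+c_k)$, where $c_k\uparrow\infty$, $c_k/(k+1)\downarrow0$ and $c_k=o(\omega_k)$. Then $U_n\to1$ in probability, and $R_n=o(\omega_n\log n)$.

Denote the limit of $U_n$ by $U$. Let $y_k=\Sigma_\theta^{1/2}Y/\sqrt k$, where $Y$ is as in (2) for part 1 and $Y\sim\Gamma$ for part 3. Asymptotic linearity and (11) give

$$\sqrt n\,\Sigma_\theta^{-1/2}\{\vartheta(\mu_{K_n})-\hat\theta_n\}=(1-U_n)S_n+S_n'+\sqrt{U_n}\,Y+o_P(1),\tag{13}$$

where

$$S_n=\sqrt n\,\Sigma_\theta^{-1/2}(\theta-\hat\theta_n),\qquad S_n'=\frac{\sqrt n}{K_n}\,\Sigma_\theta^{-1/2}\sum_{n<i\le K_n}\xi_{F_\theta}(X_i).$$

Given $\theta$ and $X_{1:n}$, the law of $(U_n,S_n')$ depends only on $\theta$. By the central limit theorem it converges to the law of $(U,\sqrt{U(1-U)}\,Z')$, with $Z'$ standard normal and independent of $U$.

Given $X_{1:n}$, the law of $S_n$ converges in probability to $N(0,I)$, by condition 3 of Definition 2.2. Here we use continuity of $\Sigma_\theta$. The covariance matrices at a posterior draw and at the true value are both within $o_P(1)$ of $\Sigma_{\hat\theta_n}$, so they are interchangeable.

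Since $(1-U)^2+U(1-U)=1-U$, the conditional law of (13) given $X_{1:n}$ converges in probability to that of $\sqrt U\,Y+\sqrt{1-U}\,Z$. This law is $\Gamma$. The claim follows from (10), because $w_n\to0$. □

*Proof of part 2 of Theorem 3.3.* Choose $w_k$ as for part 1. For a large constant $k_0$, put

$$F_{\theta,k}=N\big(\theta+v_k,(1+s_k)I\big),\qquad v_k=-\frac a{2\sqrt{k\vee k_0}},\qquad s_k=(k\vee k_0)^{-3/4}.$$

The supremum of $dF_{\theta,k+1}/dF_{\theta,k}$ equals one for $k<k_0$. For $k\ge k_0$ it equals

$$\Big(\frac{1+s_k}{1+s_{k+1}}\Big)^{d/2}\exp\Big\{\frac{|v_k-v_{k+1}|^2}{2(s_k-s_{k+1})}\Big\}=1+O(k^{-5/4}).$$

We have $1/w_k=O(k\log k)$. So, if $k_0$ is large, (9) defines probability measures $N_{\theta,k}$, and

$$N_{\theta,k}\ge\{1-O(k^{-1/4}\log k)\}F_{\theta,k+1}.$$

Under $\widetilde{\mathbb Q}$, the posterior of $\theta$ is $N(\tilde m_n,\tilde\sigma_n^2I)$, where

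$$\tilde\sigma_n^{-2}=1+\sum_{k\le n}\frac1{1+s_k}=n+O(n^{1/4}),\qquad\tilde m_n=\tilde\sigma_n^2\sum_{k\le n}\frac{X_k-v_k}{1+s_k}.$$

The $X_k$ are bounded in $L^2(\mathbb Q)$, so

$$\tilde m_n=\bar X_n+a/\sqrt n+O(n^{-3/4})\quad\text{in }L^2(\mathbb Q).\tag{14}$$

The predictive distributions of $\mathbb Q$ and $\widetilde{\mathbb Q}$ are normal, with covariances $\{1+O(n^{-3/4})\}I$. Their means differ by $a/(2\sqrt n)+O(n^{-3/4})$ in $L^2(\mathbb Q)$. Lemma 5.1 therefore gives

$$e_n=-\log(1-w_n)+\frac{|a|^2}{8n}+O(n^{-5/4}),$$

and $R_n=(c+|a|^2/8+o(1))\log n$.

To find the shape, let $y_k=(Y+a)/\sqrt k$. Draw $X_{1:n}$ from $\mathbb Q$, and everything else from $\widetilde{\mathbb Q}(\cdot\mid X_{1:n})$. Under this law $\theta$ is tight and, by (14), $\bar X_k-\theta=O_P(k^{-1/2})$ uniformly in $k\ge n$. Hence (11) applies, and (13) holds with $Y+a$ in place of $Y$.

By (14), the conditional limit of $S_n$ is now $N(a,I)$. The variable $S_n'$ acquires the conditional mean

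$$\frac{\sqrt n}{K_n}\sum_{n<i\le K_n}v_i=-a\big(\sqrt{U_n}-U_n\big)+o(1).$$

The limiting conditional variances are unchanged. Given $U$ and $Y$, the limit of (13) is therefore normal, with covariance $(1-U)I$ and mean

$$(1-U)a-a(\sqrt U-U)+\sqrt U(Y+a)=a+\sqrt U\,Y.$$

So the shape is $\Gamma$. □

*Proof of part 3 of Theorem 3.4.* For the first law, apply part 1 of Theorem 3.3 to $N(0,\lambda I)$, with $\lambda>1$ and $c=d(1-1/\lambda)/2\le\varepsilon$. By (5) and Proposition 1, this shape belongs to $\mathcal K(0,c)$. By (12), $e_n\sim c/n$. The shape differs from that of the Bayes posterior, so $\liminf D_n>0$.

For the second law, again take $F_{\theta,k}=N_{\theta,k}=F_\theta$, now with

$$w_k=\frac\varepsilon{(k+2)\log(k+3)},\qquad y_k=k^{-2/5}u,$$

where $u$ is a fixed unit vector. By (12), $e_n\sim\varepsilon/(n\log n)$. By (11),

$$\vartheta(\mu_{K_n})-\hat\theta_n=K_n^{-2/5}\{u+o_P(1)\}+O_P(n^{-1/2}).$$

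Thus the posterior contracts at rate $n^{-2/5}$. On the other hand,

$$\Pr(K_n\le n^{9/8})\to1-(8/9)^\varepsilon,$$

and on this event $K_n^{-2/5}\ge n^{-9/20}$. So at least this much posterior mass leaves every $O(n^{-1/2})$ neighbourhood of $\hat\theta_n$. The Bayes posterior contracts at rate $n^{-1/2}$, and therefore $\liminf D_n\ge1-(8/9)^\varepsilon>0$. □
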